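# How Stable Can Clipped Gradient Descent Be? Tight Sensitivity Bounds for Private Optimization with Large Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sensitivity of gradient methods that minimize an average of $n$ convex, $\alpha$-smooth, $L_f$-Lipschitz losses with regularization $\lambda$. Gradient descent has sensitivity $O(L_f/(\lambda n))$. Recent work on private optimization with heavy tails asserts that clipping at level $C$ replaces $L_f$ by $C$. We determine how far any form of clipping can go. We allow every deterministic method that eventually forgets old gradients, which includes arbitrary robust aggregation, momentum and error feedback. In dimension $d\ge2$, the optimal sensitivity of such a method is
$$\Theta\left(\frac{\min\{L_f,\;C(1+\kappa)\}}{\lambda n}\right),\qquad \kappa=\frac\alpha\lambda,$$
until this quantity comes within a polylogarithmic factor of the trivial bound $C/\lambda$. We then show that the best rule that rescales each gradient according to its norm pays a factor $e^{(1/2+o(1))\sqrt\kappa}$ in place of $1+\kappa$. Ordinary clipping has a phase transition: its sensitivity is of order $1/n$ for $\kappa<8$, of order $1/\sqrt n$ at $\kappa=8$, and does not decay for $\kappa>8$.

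## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is the standard guarantee for learning from sensitive records, and DP Stochastic Convex Optimization (DP-SCO) is one of its basic problems. The simplest approach is output perturbation (Chaudhuri et al., 2011; Wu et al., 2017; Feldman et al., 2020). One runs an optimizer and adds noise in proportion to its sensitivity, the largest change in its output caused by one record.

For regularized gradient descent, the sensitivity is proportional to the Lipschitz constant $L_f$ (Hardt et al., 2016). With heavy-tailed data, $L_f$ may be far larger than a typical gradient. In their study of DP-SCO under the Tsybakov Noise Condition, Xu et al. (2025) therefore clip each gradient at level $C$, run regularized gradient descent without noise, and perturb the output as if its sensitivity were $O(C/(\lambda n))$. See their Algorithms 2 and 3 and Remark 2.

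Clipping does limit the direct effect of one record on one step. However, it also distorts the gradients of the other records, and these must damp that effect in later steps. Ordinary clipping can make a step expansive (Asi et al., 2024). One could instead clip more gently, use a robust mean, or feed back the clipped part. This suggests the following question.

**Over all ways of processing the gradients, how small can the sensitivity of a gradient method be? In particular, can it depend on the clipping level in place of the Lipschitz constant?**

We answer this question for *forgetful* methods. These are the methods whose limit, when the observed gradients are eventually constant, depends only on those final gradients. Throughout, we write
$$\kappa=\alpha/\lambda,\qquad K=\min\{L_f/C,\;1+\kappa\}.$$
Table 1 summarizes our results.

1. Our main result is that the optimal sensitivity of a forgetful method is $\Theta(KC/(\lambda n))$ whenever $K\le n/\log^5n$. The lower bound assumes no continuity, symmetry or additive structure. It requires only that the method roughly solve the problem when all records have the same linear loss, of slope at most $C$. Thus, when $\kappa\ge L_f/C$, no such method improves on unclipped gradient descent by more than a constant factor.

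2. For ordinary clipping we determine the sensitivity up to constants for every $\kappa$. There is a phase transition at $\kappa=8$, with a window of width $n^{-1/2}$. It follows that the per-batch privacy guarantee used by Xu et al. (2025) is false.

3. Among all rules that rescale each gradient by a function of its norm, the optimal overhead is $e^{(1/2+o(1))\sqrt\kappa}$. We give an explicit rule that attains it.

**Table 1.** Sensitivity in units of $C/(\lambda n)$, for $d\ge2$ and $n$ large relative to $\kappa$.

| | Upper Bound | Lower Bound | Method |
|---|---|---|---|
| Hardt et al. (2016) | $O(L_f/C)$ | | no clipping |
| Lowy (2026) | $O(1)$ | | Lipschitz extension, outside our class |
| Theorems 1, 2 | $O(K)$ | $\Omega(K)$ | best forgetful method |
| Theorem 4 | $3e^{\sqrt\kappa/2}$ | $e^{\sqrt\kappa/2-O(\kappa^{1/4})}$ | best rescaling by the norm, $L_f=\infty$ |
| Theorem 3 | $O(1)$, $O(\sqrt n)$, $O(n)$ | matching | ordinary clipping, for fixed $\kappa<8$, $\kappa=8$, $\kappa>8$ |

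## 2 Related Work

**DP-SCO with Heavy-tailed Data.** Rates that depend on gradient moments were developed by Wang et al. (2020), Kamath et al. (2022), Lowy & Razaviyayn (2023) and Asi et al. (2024), mainly by adding noise to gradient estimates. Lowy (2026) uses output perturbation after replacing each loss by its $C$-Lipschitz extension. The resulting minimizer has sensitivity $O(C/(\lambda n))$, but it is computed by querying each loss at its own auxiliary point. Our lower bound shows that forgetful processing of the gradients at the current iterate cannot substitute for this construction.

**Clipping and Stability.** Song et al. (2021) show that clipping preserves convexity for generalized linear losses, while other clipped gradient fields need not be gradients at all. Asi et al. (2024) give an expansive clipped step, and they use the sparse vector technique to limit how often clipping occurs. Boudou et al. (2025) prove tight stability bounds for a particular robust aggregation rule.

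The closest general result is due to Boudou et al. (2026): only positively affine aggregation preserves monotonicity for all inputs. This characterization does not determine the sensitivity, because a regularizer can absorb a limited failure of monotonicity. Indeed, Theorems 1 and 4 give non-affine rules with sensitivity $O(1/n)$ for every finite $\kappa$. We find the optimal dependence on $\kappa$ and $L_f$, and we allow the rule to use the iterate and past gradients.

**Techniques.** Our lower bound repeatedly halves a group of records that has a large influence on the output. This scheme comes from the contraction of decisive coalitions in Arrow's theorem (Arrow, 1963). Clipping around a moving center appears in Karimireddy et al. (2021), with a different center and purpose. The constant $1/8$ can be read off the description of compositions of firmly nonexpansive maps in Ryu et al. (2022). We refine that estimate using the curvature of the ball and prove matching lower bounds along actual trajectories.

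## 3 Preliminaries

Norms are Euclidean, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $\Pi_r$ is the projection onto it. The letter $c$ denotes positive absolute constants.

Fix $\alpha,\lambda,C>0$ and $L_f\in[C,\infty]$. Let $\mathcal F$ be the set of convex functions $f:\mathbb R^d\to\mathbb R$ whose gradient is $\alpha$-Lipschitz and bounded in norm by $L_f$. A dataset is a tuple $S=(f_1,\dots,f_n)\in\mathcal F^n$. We write $S\sim S'$ if two datasets differ in at most one entry. The objective is
$$\widehat F(w)=\frac1n\sum_{i=1}^nf_i(w)+\frac\lambda2\|w\|^2 .$$

**Definition 1 (Privacy; Dwork et al., 2006; Bun & Steinke, 2016).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\varepsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for all $S\sim S'$ and all events $O$. It is $\rho$-zCDP if, for all $S\sim S'$ and $q>1$, the Rényi divergence of order $q$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho q$.

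Adding $\mathcal N(0,\sigma^2\mathbb I_d)$ to a statistic gives $\rho$-zCDP exactly when its sensitivity is at most $\sigma\sqrt{2\rho}$.

**Definition 2 (Gradient Method, Sensitivity).** A gradient method is a deterministic procedure that starts at $w_0=0$. In round $t$ it receives $\mathbf g_t=(\nabla f_1(w_t),\dots,\nabla f_n(w_t))$ and computes $w_{t+1}$ from $\mathbf g_0,\dots,\mathbf g_t$. It may depend on all the problem parameters. Its long-run and uniform sensitivities are
$$\Delta=\sup_{S\sim S'}\limsup_{t\to\infty}\|w_t(S)-w_t(S')\|,\qquad \bar\Delta=\sup_{S\sim S'}\sup_t\|w_t(S)-w_t(S')\|.$$

Since $\Delta\le\bar\Delta$, we prove lower bounds for $\Delta$ and upper bounds for $\bar\Delta$.

**Definition 3 (Forgetful, Accurate).** A gradient method is *forgetful* if there is a map $M:(\mathbb B_{L_f})^n\to\mathbb R^d$ such that $w_t\to M(\mathbf g)$ in every run in which $\mathbf g_t=\mathbf g$ for all large $t$. It is also *$C$-accurate* if
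$$\|M(b\mathbf 1)+b/\lambda\|\le \frac{C}{10\lambda}\quad\text{for all }b\in\mathbb B_C,\qquad\text{where } b\mathbf 1=(b,\dots,b).$$

Here $-b/\lambda$ is the minimizer of $\widehat F$ when every loss is $\langle b,\cdot\rangle$.

**Example.** Let $\mathrm{Agg}$ be any function of $n$ vectors, and consider
$$w_{t+1}=w_t-\eta_t\big(\mathrm{Agg}(\mathbf g_t)+\lambda w_t\big),\qquad 0<\eta_t\lambda\le1,\qquad\textstyle\sum_t\eta_t=\infty. \tag{1}$$
This method is forgetful with $M=-\mathrm{Agg}/\lambda$. It is $C$-accurate if $\mathrm{Agg}(b\mathbf 1)=b$ on $\mathbb B_C$. This covers clipping in norm or by coordinate, discarding large gradients, trimmed means and medians. Adding momentum with convergent parameters preserves both properties. So does the error feedback $v_i\leftarrow v_i+\Pi_C(g_i-v_i)$ of Khirirat et al. (2023), because $v_i$ reaches a constant input in finitely many steps.

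**Lemma 1 (Baillon & Haddad, 1977).** If $f$ is convex and $\alpha$-smooth, then $w\mapsto\nabla f(w)-\frac\alpha2w$ is $\frac\alpha2$-Lipschitz.

## 4 Shifted Clipping

Projection preserves Lipschitz bounds, although it need not preserve monotonicity. Lemma 1 expresses convexity and smoothness as a single Lipschitz bound, so we clip the vector that appears there.

> **Algorithm 1: Shifted Clipped Gradient Method**
>
> **Input:** dataset $S$, parameters $\alpha,\lambda$, levels $C'\ge C$, iteration number $T$.
>
> 1. Set $R=C'+\kappa C/2$ and $w_0=0$.
> 2. For $t=0,\dots,T-1$, set
> $$w_{t+1}=\Pi_{C/\lambda}\Big[-\frac1{\lambda+\alpha/2}\cdot\frac1n\sum_{i=1}^n\Pi_R\Big(\nabla f_i(w_t)-\frac\alpha2w_t\Big)\Big].$$
>
> **Return** $w_T$.

**Theorem 1.** *Algorithm 1 is forgetful and $C$-accurate, and $\bar\Delta\le\frac2\lambda\min\{L_f/n,\,R/n,\,C\}$. For every $u\in\mathbb B_{C/\lambda}$,*
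$$\|w_T-u\|\le\Big(\frac{\kappa}{\kappa+2}\Big)^T\frac C\lambda+\frac{\|\nabla\widehat F(u)\|}\lambda+\frac1{\lambda n}\sum_{i=1}^n\big(\|\nabla f_i(u)\|-C'\big)_+ .\tag{2}$$
*In particular, the choice $C'=C$ gives $\bar\Delta\le\frac{2C}\lambda\min\{K/n,1\}$.*

**Remark 1.** The last term of (2) is the usual clipping bias. The cost of stability is the additional radius $\kappa C/2$. We next show that this cost cannot be avoided.

## 5 Lower Bounds

**Theorem 2.** *Let $d,n\ge2$. Every forgetful, $C$-accurate gradient method satisfies*
$$\Delta\ \ge\ c\,\frac C\lambda\min\Big\{\frac Kn,\ \frac1{\log^5n}\Big\}.$$

**Remark 2.** Theorems 1 and 2 match up to a constant when $K\le n/\log^5n$, and up to a polylogarithmic factor otherwise. The assumption $d\ge2$ is needed. On the line a clipped derivative is still monotone, so ordinary clipping with a small step has sensitivity at most $2C/(\lambda n)$.

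The proof has two parts. First, a stable forgetful method cannot have two separate resting points on one dataset. Second, this restriction lets us transfer the influence of a group of records to one of its halves, while roughly doubling their gradients. To do so, we push the halves apart in the second dimension and then rotate the direction of interest slightly. After about $\log_2K$ transfers, $O(n/K)$ records move the output by $\Omega(C/\lambda)$.

We now state the consequence for heavy-tailed data. Suppose that the losses are i.i.d. and that, for some $k\ge2$ and $\tilde r_k\le L_f$,
$$\mathbb E\sup_{\|w\|\le\tilde r_k/\lambda}\|\nabla f(w)\|^k\le\tilde r_k^{\,k}.$$
Let $w^*$ minimize $\mathbb Ef(w)+\frac\lambda2\|w\|^2$, and let $w^{\rm priv}=w_T+\mathcal N(0,\sigma^2\mathbb I_d)$.

**Corollary 1.** *Take $C=\tilde r_k$. Assume that $d,n\ge2$, that $K\le n/\log^5n$, and that $\nu:=\sqrt d/(n\sqrt\rho)\le1$.*

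*(a) Suppose that a forgetful, $C$-accurate method and a noise level $\sigma$ make $w^{\rm priv}$ $\rho$-zCDP for all large $T$. Then, for every distribution,*
$$\mathbb E\|w^{\rm priv}-w^*\|\ge c\,\frac{\tilde r_k}\lambda K\nu .$$

*(b) Algorithm 1 with $C'=\tilde r_k\nu^{-1/k}$ and $\sigma=\frac{2\min\{L_f,R\}}{\lambda n\sqrt{2\rho}}$ is $\rho$-zCDP for every $T$. For $T\ge(1+\kappa)\log n$,*
$$\mathbb E\|w^{\rm priv}-w^*\|=O\Big(\frac{\tilde r_k}\lambda\Big(\frac1{\sqrt n}+\nu^{\frac{k-1}k}+K\nu\Big)\Big).$$

**Remark 3.** The first two terms in (b) are the usual heavy-tailed rate for strongly convex problems (Lowy & Razaviyayn, 2023). The third term is the cost of perturbing only the output of a forgetful method. It is dominated by the usual privacy term exactly when $K=O(\nu^{-1/k})$.

## 6 Rescaling by the Gradient Norm

We now restrict (1) to a constant step size $\eta$ and to
$$\mathrm{Agg}(\mathbf g)=\frac1n\sum_{i=1}^n\psi(\|g_i\|)\,g_i,\qquad\psi:[0,\infty)\to[0,1],\qquad\psi=1\text{ on }[0,C].\tag{3}$$
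Ordinary clipping is the case $\psi(r)=\min\{1,C/r\}$. Its iterates stay in $\mathbb B_{C/\lambda}$, so it coincides with Algorithm 2 of Xu et al. (2025) whenever the constraint set contains that ball. Their parameter choices satisfy $\eta\lambda\le1/n$, where $n$ is the batch size.

**Theorem 3.** *Let $d\ge2$, $n\ge10$, $L_f\ge3C$ and $\eta\lambda\le1/n$. For ordinary clipping, both $\Delta$ and $\bar\Delta$ are within absolute constant factors of $\frac C\lambda\Phi$, where*
$$\Phi=\begin{cases}\dfrac1{n(8-\kappa)},&\kappa\le8-n^{-1/2},\\[2mm] n^{-1/2},&|\kappa-8|\le n^{-1/2},\\[1mm] \min\{\kappa-8,\,1\},&\kappa\ge8+n^{-1/2}.\end{cases}$$

Above the threshold, the two trajectories separate quickly.

**Corollary 2.** *In the setting of Theorem 3, let $n\ge100$ and $9\le\kappa\le\sqrt n$. There are datasets $S\sim S'$ such that*
$$\|w_T(S)-w_T(S')\|\ge cC/\alpha\qquad\text{for all }T\ge\frac{151\log n}{\eta\alpha}.$$
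*For such $T$, adding Gaussian noise with $\sigma=8C\sqrt{\log(1/\delta)}/(\lambda n\varepsilon)$ is not $(\varepsilon,\delta)$-DP when $\varepsilon$ is fixed, $n^{-O(1)}\le\delta\le1/2$, and $n$ is large.*

**Remark 4.** This is the noise used in each phase of Algorithm 3 of Xu et al. (2025). Our example satisfies their condition $\eta\le1/\alpha$. For $\kappa\ge151\log n$, it applies to every $T\ge1/(\eta\lambda)$. The privacy proof of their Theorem 1 requires each phase to be private on a fixed batch, and Corollary 2 refutes that statement. The corollary does not concern their lower bounds or their algorithms that add noise to every gradient step.

Gentler clipping restores the $1/n$ decay for every $\kappa$, but at a much higher cost than Algorithm 1.

**Theorem 4.** *Let $d\ge2$, $L_f=\infty$ and $n$ be even, and let $\kappa$ exceed an absolute constant. There are $\psi$ and $\eta$ for which (3) satisfies $\bar\Delta\le\frac{3C}{\lambda n}e^{\sqrt\kappa/2}$. Conversely, for every $\psi$ and every $\eta\le1/\lambda$,*
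$$\Delta\ge\frac C\lambda\min\Big\{\frac1ne^{\sqrt\kappa/2-O(\kappa^{1/4})},\ \kappa^{-3/2}\Big\}.$$

## 7 Conclusion

Forgetful processing of gradients can replace the Lipschitz constant in the sensitivity by $C(1+\alpha/\lambda)$, and by nothing of smaller order. Rescaling by the norm pays a factor exponential in $\sqrt{\alpha/\lambda}$, and ordinary clipping loses stability at $\alpha=8\lambda$. Our general lower bound concerns deterministic methods in the long run. We have not determined the optimum for a prescribed short horizon, and a polylogarithmic gap remains when $K>n/\log^5n$.

## Appendix A: Omitted Proofs

In the proofs of Theorems 2–4 and Corollary 2, we measure points in units of $C/\lambda$ and gradients in units of $C$. Then $C=\lambda=1$, the smoothness is $\kappa$, and $\eta$ and $L_f$ stand for the original $\eta\lambda$ and $L_f/C$.

### Proof of Theorem 1

Let $U_S$ be the update map. By Lemma 1 and nonexpansiveness of projections, $U_S$ is a contraction with factor
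$$q=\frac{\alpha/2}{\lambda+\alpha/2}=\frac\kappa{\kappa+2}.$$
Once the gradients are constant, the method iterates the contraction of the corresponding linear dataset. Hence it is forgetful.

For $S\sim S'$ and every $w$,
$$\|U_S(w)-U_{S'}(w)\|\le\frac{2\min\{L_f,R\}}{n(\lambda+\alpha/2)}.$$
Summing the geometric series, with $(1-q)(\lambda+\alpha/2)=\lambda$, gives $\bar\Delta\le2\min\{L_f,R\}/(\lambda n)$. The outer projection gives $\bar\Delta\le2C/\lambda$.

Let $w_\infty$ be the fixed point of $U_S$. Then $\|w_T-w_\infty\|\le q^TC/\lambda$. For $u\in\mathbb B_{C/\lambda}$,
$$\|w_\infty-u\|\le\frac{\|U_S(u)-u\|}{1-q}\le\frac1\lambda\Big\|\frac1n\sum_i\Pi_R\Big(\nabla f_i(u)-\frac\alpha2u\Big)+\Big(\lambda+\frac\alpha2\Big)u\Big\|.$$
Without the projections $\Pi_R$, the vector in the last norm equals $\nabla\widehat F(u)$. Since $\frac\alpha2\|u\|\le R-C'$, the $i$-th projection moves its argument by at most $(\|\nabla f_i(u)\|-C')_+$. This proves (2). Accuracy follows by applying (2) to identical linear losses with $u=-b/\lambda$. ∎

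### Proof of Theorem 2

Assume that $\Delta<\infty$ and fix any $\tau>\Delta$. Fix a two-dimensional subspace $E$, identified with $\mathbb R^2$. For $\mathbf g\in(E\cap\mathbb B_{L_f})^n$, let $A(\mathbf g)$ be the orthogonal projection of $-M(\mathbf g)$ onto $E$. Running the method on linear losses shows that
$$\|A(\mathbf g)-A(\mathbf g')\|\le\tau\,\#\{i:g_i\ne g_i'\},\qquad\|A(b\mathbf 1)-b\|\le0.1\quad(b\in E\cap\mathbb B_1).\tag{4}$$

**Lemma 2.** *Let $\mathbf g\ne\mathbf g'$, and put $x_i=g_i'-g_i$. Some index $i$ with $x_i\ne0$ satisfies*
$$\langle x_i,A(\mathbf g)-A(\mathbf g')\rangle\le\|x_i\|^2/\kappa+2\tau\|x_i\|.$$

*Proof.* Suppose not. Put $p=M(\mathbf g)$ and $p'=M(\mathbf g')$. Whenever $x_i\ne0$, the unit vector $u_i=x_i/\|x_i\|$ satisfies $\langle u_i,p'-p\rangle>\|x_i\|/\kappa+2\tau$. In particular, $p\ne p'$. For these indices define
$$f_i(w)=\langle g_i,w\rangle+\int_0^{\langle u_i,w-p\rangle-\tau}\min\{\kappa s_+,\|x_i\|\}\,ds.$$
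For the other indices let $f_i=\langle g_i,\cdot\rangle$.

Each $f_i$ is convex and $\kappa$-smooth, and its gradient lies on the segment $[g_i,g_i']$. Thus $f_i\in\mathcal F$. Its gradient equals $g_i$ within distance $\tau$ of $p$, and equals $g_i'$ within distance $\tau$ of $p'$.

Let $S_j$ consist of $f_1,\dots,f_j$ and the linear losses $\langle g_i,\cdot\rangle$ for $i>j$. We have $w_t(S_0)\to p$. If $w_t(S_{j-1})\to p$, then
$$\limsup_t\|w_t(S_j)-p\|\le\Delta<\tau.$$
The run on $S_j$ therefore receives $\mathbf g$ in all late rounds, so $w_t(S_j)\to p$ by forgetfulness. By induction, $w_t(S_n)\to p$.

The same induction, started from the linear losses $\langle g_i',\cdot\rangle$, gives $w_t(S_n)\to p'$. This is a contradiction. ∎

Put $H=\min\{\kappa,L_f\}$, so that $K\le1+H$. Applying (4) to $b=\pm e$ for a unit vector $e$ gives $n\tau\ge1.8$. This proves the theorem if $H<2\cdot10^{10}$. From now on we assume that $H\ge2\cdot10^{10}$.

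The map $A$ may be discontinuous, so we work with the closure $Z$ of its graph over $(E\cap\mathbb B_H)^n$. By (4), $Z$ is compact.

**Lemma 3.** *The set $Z$ has the following properties.*

*(a) If $(\mathbf g,v)\in Z$, and $\mathbf g'\in(E\cap\mathbb B_H)^n$ differs from $\mathbf g$ in at most $m$ entries, then $(\mathbf g',v')\in Z$ for some $v'$ with $\|v'-v\|\le m\tau$.*

*(b) If $(\mathbf g,v),(\mathbf g',v')\in Z$ and $x_i=g_i'-g_i$, then some $i$ satisfies $\langle x_i,v-v'\rangle\le\|x_i\|^2/H+2\tau\|x_i\|$.*

*(c) Let $\Psi:E\to E\cap\mathbb B_r$ be continuous, and let $\mathbf h\in E^n$ satisfy $\max_i\|h_i\|+r<H$. There are $s,v',v''$ such that*
$$(\mathbf h+s\mathbf 1,v')\in Z,\qquad\|v''-v'\|\le2\tau,\qquad s=\Psi(v'').$$

*Proof.* For (a), approximate $(\mathbf g,v)$ by points of the graph. Replace the relevant entries by those of $\mathbf g'$, apply (4), and pass to a convergent subsequence.

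If (b) failed, the strict reverse inequalities would hold for all $i$. They would persist at nearby points of the graph. This contradicts Lemma 2, because $H\le\kappa$.

For (c), we discretize the shift so that the records move one at a time. For $y\in\mathbb Z$, let $\pi_i(y)$ be the largest integer that is at most $y$ and congruent to $i$ modulo $n$. Increasing $y$ by one changes exactly one of $\pi_1(y),\dots,\pi_n(y)$. For small $\beta>0$ and $y\in\mathbb Z^2$, set
$$h^y_i=h_i+\beta\big(\pi_i(y_1),\pi_i(y_2)\big).$$
The tuples $\mathbf h^y$ at two corners of a lattice cell differ in at most two entries.

On the cells of $\beta\mathbb Z^2$ that meet $\mathbb B_r$, let $A_\beta$ be the bilinear interpolation of the values $A_\beta(\beta y)=A(\mathbf h^y)$. This function is continuous. By (4), on each cell it is within $2\tau$ of its value at any corner.

Brouwer's theorem gives $s_\beta\in E\cap\mathbb B_r$ with $s_\beta=\Psi(A_\beta(s_\beta))$. Let $\beta y$ be a corner of a cell containing $s_\beta$, and put $v'_\beta=A(\mathbf h^y)$ and $v''_\beta=A_\beta(s_\beta)$. We have $\|h_i^y-h_i-s_\beta\|=O(n\beta)$ for all $i$. A subsequential limit as $\beta\to0$ proves (c). ∎

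The next lemma concerns moving some gradients slightly forward along a direction $e$, and possibly far sideways. A common shift with no forward component then nearly restores the output.

**Lemma 4.** *Let $(\mathbf g,v)\in Z$ with $\max_i\|g_i\|\le H/2$. Let $e\in E$ be a unit vector and let $0<a\le0.1$. Suppose that $\mathbf z\in E^n$ satisfies*
$$a\langle z_i,e\rangle\ge\|z_i\|^2/H+8\tau\|z_i\|\quad\text{for all }i.\tag{5}$$
*Then there are $s$ and $v'$ such that $(\mathbf g+\mathbf z+s\mathbf 1,v')\in Z$ and*
$$\langle s,e\rangle\le0,\qquad\|s\|\le aH,\qquad\|v'-v\|\le a+6\tau .$$

*Proof.* By (5), $\|z_i\|\le aH$. Apply Lemma 3(c) with $\mathbf h=\mathbf g+\mathbf z$, $r=2aH$ and
$$\Psi(y)=\Pi_{2aH}\Big(\frac H2\big(q-\Pi_{4\tau}q\big)\Big),\qquad\text{where }q=v-y-ae .$$
Now let $q=v-v''-ae$. Then $\frac H2(q-\Pi_{4\tau}q)=(1+\mu)s$ for some $\mu\ge0$, with $\mu=0$ unless $\|s\|=2aH$. Moreover, $\langle\Pi_{4\tau}q,s\rangle=4\tau\|s\|$. Setting $\zeta=\Pi_{4\tau}q+v''-v'$, we obtain
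$$v-v'=ae+\frac{2(1+\mu)}Hs+\zeta,\qquad\|\zeta\|\le6\tau,\qquad\langle\zeta,s\rangle\ge2\tau\|s\| .$$

Let $x_i=s+z_i$. We have $\mu\langle x_i,s\rangle\ge0$, because $\mu>0$ implies $\|s\|\ge\|z_i\|$. We also have $2\langle x_i,s\rangle-\|x_i\|^2=\|s\|^2-\|z_i\|^2$. Therefore
$$\langle x_i,v-v'\rangle-\frac{\|x_i\|^2}H-2\tau\|x_i\|\ \ge\ \Big[a\langle s,e\rangle+\frac{\|s\|^2}H\Big]+\Big[a\langle z_i,e\rangle-\frac{\|z_i\|^2}H-8\tau\|z_i\|\Big].$$
The second bracket is nonnegative by (5). The left side is nonpositive for some $i$ by Lemma 3(b). Hence
$$a\langle s,e\rangle+\|s\|^2/H\le0.$$
This gives $\langle s,e\rangle\le0$ and $\|s\|\le aH$, so $\mu=0$. It also gives $\|ae+2s/H\|^2\le a^2$, and so $\|v-v'\|\le a+6\tau$. ∎

**Halving the influential group.** Let
$$J=\big\lfloor\log_2\min\{n,10^{-10}H\}\big\rfloor\ge1.$$
If $\tau>10^{-5}J^{-5}$, then $\tau$ already satisfies the claimed bound. Assume therefore that $\tau\le10^{-5}J^{-5}$.

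A *state* consists of a set $I\subseteq[n]$, a unit vector $e\in E$, numbers $G,\gamma>0$, and vectors $b,v\in E$, such that
$$(\mathbf g,v)\in Z\ \text{ for }\ g_i=\begin{cases}b+Ge,&i\in I,\\ b,&i\notin I,\end{cases}\qquad\text{and}\qquad\langle b,e\rangle\le-\gamma .$$
Initially, take $I=[n]$, any unit vector $e$, $G=\gamma=1$, $b=-e$ and $v=A(\mathbf 0)$.

We perform one step for each $j=J,J-1,\dots,1$. Step $j$ uses the parameters
$$\xi=\frac1{j^2},\qquad a=\frac1{100j^2},\qquad\vartheta=\arcsin\frac1{2j}.$$
Split $I$ into sets $I_+$ and $I_-$ whose sizes differ by at most one. Let $e^\perp\in E$ be a unit vector orthogonal to $e$, and put
$$e_\pm=\cos\vartheta\,e\pm\sin\vartheta\,e^\perp,\qquad o_\pm=(1+\xi)G\,e\pm(1+2\xi)G\cot\vartheta\,e^\perp .$$
Then $\|o_\pm\|\le8jG$, and
$$\langle o_\pm,e_\pm\rangle=(2+3\xi)G\cos\vartheta,\qquad\langle o_\mp,e_\pm\rangle=-\xi G\cos\vartheta .$$

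*First move.* Apply Lemma 4 in direction $e$, with $z_i=o_\pm-Ge$ on $I_\pm$ and $z_i=0$ elsewhere. The new gradients are $b_1+o_\pm$ on $I_\pm$ and $b_1$ elsewhere, where $\langle b_1,e\rangle\le-\gamma$. Since $e_++e_-=2\cos\vartheta\,e$, at least one sign satisfies $\langle b_1,e_\pm\rangle\le-\gamma\cos\vartheta$. Relabel so that this sign is $+$.

*Second move.* Put $G'=(2+4\xi)G\cos\vartheta$. Apply Lemma 4 in direction $e_+$, with $z_i=G'e_+-o_+$ on $I_+$, $z_i=-o_-$ on $I_-$, and $z_i=0$ elsewhere. The result is a state with set $I_+$, direction $e_+$, and numbers $G'$ and $\gamma\cos\vartheta$.

**Checking the hypotheses of Lemma 4.** We have $G'\le2(1+2/j^2)G$ and $\prod_{j\ge1}(1+2/j^2)\le e^{\pi^2/3}<27$. Thus $G\le27\cdot2^{J-j}$ at the start of step $j$. Since $j^62^{-j}\le1040$ for all positive integers $j$,
$$j^6G\le10^{-5}H,\qquad j^5\tau\le10^{-5}.$$
In both moves, each nonzero $z_i$ has norm at most $14jG$. Its component in the direction of the move is at least $\xi G/2$. The left side of (5) is therefore at least $500\cdot10^{-5}G/j^4$. The right side is at most
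$$\frac{196j^2G^2}H+112\,\tau jG\le308\cdot10^{-5}\,\frac G{j^4}.$$
So (5) holds.

The values of $a$ over all moves sum to at most $\frac2{100}\cdot\frac{\pi^2}6<\frac1{30}$. By induction, the common vector $b$ or $b_1$ always has norm at most $1+H/30$. Before each move, every gradient thus has norm at most $1+H/30+8jG\le H/2$, as required.

**Completing the proof.** By Wallis' product, the final state satisfies
$$\gamma\ge\prod_{j\ge1}\Big(1-\frac1{4j^2}\Big)^{1/2}=\sqrt{2/\pi}>\frac34.$$
It follows that
$$|I|\le\lceil n2^{-J}\rceil\le2n2^{-J},\qquad\frac34\le\|b\|\le1+\frac H{30},\qquad\|v\|\le0.1+\frac1{30}+12J\tau\le0.14 .$$
By Lemma 3(a), there is $v^\circ$ with $(b\mathbf 1,v^\circ)\in Z$ and $\|v^\circ\|\le0.14+|I|\tau$.

Let $u=b/\|b\|$. Apply Lemma 3(b) to the points $(\frac u2\mathbf 1,A(\frac u2\mathbf 1))$ and $(b\mathbf 1,v^\circ)$. Every $x_i$ equals the nonzero vector $(\|b\|-\frac12)u$, so
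$$\big\langle u,\,A(\tfrac u2\mathbf 1)-v^\circ\big\rangle\le\|b\|/H+2\tau\le0.04 .$$
By (4), $\langle u,A(\frac u2\mathbf 1)\rangle\ge0.4$. Hence $\|v^\circ\|\ge0.36$, which gives $|I|\tau\ge0.22$ and $\tau\ge0.11\cdot2^J/n$.

In either case,
$$\tau\ge\min\{10^{-5}J^{-5},\ 0.11\cdot2^J/n\}.$$
Here $J\le\log_2n$, $2^J\ge\frac12\min\{n,10^{-10}H\}$ and $H\ge K/2$. Letting $\tau\downarrow\Delta$ proves the theorem. ∎

### Proof of Corollary 1

For (a), privacy for all large $T$ forces $\sigma\ge\Delta/\sqrt{2\rho}$. By symmetry and convexity, the expected norm of a fixed vector plus $\mathcal N(0,\sigma^2\mathbb I_d)$ is at least the expected norm of the noise, which is at least $c\sigma\sqrt d$. Theorem 2 now gives the claim.

For (b), privacy follows from Theorem 1. Strong convexity gives $\|w^*\|\le\|\mathbb E\nabla f(0)\|/\lambda\le C/\lambda$, so (2) applies with $u=w^*$. Its first term is at most $C/(\lambda n)$. For the other two terms we use
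$$\mathbb E\|\nabla\widehat F(w^*)\|\le\frac{\tilde r_k}{\sqrt n},\qquad\mathbb E\big(\|\nabla f(w^*)\|-C'\big)_+\le\frac{\tilde r_k^{\,k}}{(C')^{k-1}}=\tilde r_k\nu^{\frac{k-1}k}.$$
Finally, $\min\{L_f,R\}\le C'+KC$. The noise therefore contributes at most $\sigma\sqrt d=O\big(\frac{\tilde r_k}\lambda(\nu^{(k-1)/k}+K\nu)\big)$. ∎

### Proof of Theorem 3

The iterates stay in $\mathbb B_1$, so $\bar\Delta\le2$. The class $\mathcal F$ grows with $\kappa$, so it suffices to treat $\kappa\le9$.

**Upper bound.** Fix $f\in\mathcal F$ and points $w\ne w'$. Put $h=w'-w$ and $r=\|h\|$. Let $g,g'$ be the gradients of $f$ at $w,w'$, and let $p,p'$ be their projections onto $\mathbb B_1$. Write $x=g'-g$, $y=p'-p$ and $a=-\langle y,h\rangle/r$. We claim that
$$a\le\omega(r):=\sqrt{1+\kappa r/4}-1.\tag{6}$$

We may assume that $a>0$. Write $g=(1+\beta)p$ and $g'=(1+\beta')p'$, where $\beta,\beta'\ge0$ and each is zero unless its point lies on the unit sphere. If $\|p'\|=1$, then $2\langle p',y\rangle\ge\|y\|^2$. If $\|p\|=1$, then $-2\langle p,y\rangle\ge\|y\|^2$. Hence
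$$\langle x-y,y\rangle\ge\tfrac12(\beta+\beta')\|y\|^2\ge\tfrac12\|x-y\|\,\|y\|^2\ge\tfrac a2\|y\|^2,$$
where the last step uses $\langle x,h\rangle\ge0$. Together with Lemma 1, this gives
$$(1+a/2)\|y\|^2\le\langle x,y\rangle\le\frac{\kappa r}2\big(\|y\|-a\big).$$
Maximizing over $\|y\|$ yields $a(1+a/2)\le\kappa r/8$, which is (6).

Now let $h=w_t(S')-w_t(S)$ and $r_t=\|h\|\le2$. Let $\bar y$ be the average of $y$ over the losses in $S$. Then $\|h+\bar y\|\le10r_t$, and (6) gives
$$\|h-\eta(h+\bar y)\|^2\le r_t^2-2\eta r_t\big(r_t-\omega(r_t)\big)+100\eta^2r_t^2 .$$
The replaced loss adds at most $2\eta/n$ to the distance. Using $\sqrt{r^2+s}\le r+s/(2r)$ and $\eta\le1/n$, we get
$$r_{t+1}\le(1-\eta)r_t+\eta\big(\omega(r_t)+102/n\big).$$
This also holds when $r_t=0$.

The right side is increasing in $r_t$. So $r_t\le r^*$ for all $t$, where $r^*>0$ solves $r^*=\omega(r^*)+102/n$. The number $a^*=\omega(r^*)$ satisfies
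$$4(a^*)^2+(8-\kappa)a^*=102\kappa/n .$$
In each of the three regimes this implies $a^*=O(\Phi)$. Since $\Phi\ge1/(8n)$, we conclude that $\bar\Delta\le r^*=O(\Phi)$.

**Lower bound.** We give the construction for any $\kappa$ with $\eta(1+\kappa)\le1$, since Corollary 2 also uses it. In the first two coordinates, let $u=(\frac{\sqrt3}2,\frac12)$ and $x=(\frac12,\frac{\sqrt3}2)$. Fix $0<r\le1/\kappa$ and put $\ell=1+\kappa r$. Consider the two losses
$$f_\pm(w)=\pm\ell\langle u,w\rangle+\int_0^{\langle x,w\rangle}\Pi_1(\kappa s)\,ds,$$
together with their mirror images under a sign change of the second coordinate. All four are convex, $\kappa$-smooth and $3$-Lipschitz.

Let $S$ contain $\lfloor(n-1)/4\rfloor$ copies of each, with zero losses in the remaining positions. Obtain $S'$ by replacing one zero loss with $-\langle e_1,\cdot\rangle$. On $S$, the iterates stay at $0$. On $S'$, mirror symmetry gives $w_t=s_te_1$, where $s_{t+1}=s_t+\eta V(s_t)$ for a $(1+\kappa)$-Lipschitz function $V$ with $V(0)=1/n$. The map $s\mapsto s+\eta V(s)$ is nondecreasing, so the sequence $s_t$ is nondecreasing.

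For $0\le s\le r$, the gradients $\nabla f_\pm(se_1)=\pm\ell u+\frac{\kappa s}2x$ have norm at least $1$. Put $z=\kappa s/(2\ell)$. The mean of the four clipped gradients is $\frac12(N(z)-N(-z))e_1$, where
$$N(z)=\frac{\sqrt3+z}{2\sqrt{1+\sqrt3z+z^2}},\qquad N'(0)=-\frac14 .$$
These losses fill at least $n-4$ positions. By Taylor's theorem, there is an absolute constant $B\ge1$ such that, whenever $B\kappa r\le1$,
$$V(s)\ge\frac1n+\Big[\frac\kappa8\Big(1-\frac4n-B\kappa r\Big)-1\Big]s\qquad(0\le s\le r).\tag{7}$$

For $\kappa\le9$, the right side is at least
$$\frac1n-\Big[\frac{8-\kappa}8+\frac5n+11Br\Big]s.$$
Take $r=c\Phi$ with $c$ small. In the first two regimes, $(8-\kappa)r\le c/n$ and $r^2\le c^2/n$. In the third regime, $\frac{8-\kappa}8+11Br\le0$. In all cases $V\ge1/(2n)$ on $[0,r]$. The sequence $s_t$ therefore passes $r$ and stays above it. Thus $\Delta\ge c\Phi$. ∎

### Proof of Corollary 2

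Use the preceding construction with $r=1/(100B\kappa)$. The condition $\eta(1+\kappa)\le1$ holds because $\kappa\le\sqrt n$. For $n\ge100$ and $\kappa\ge9$, inequality (7) gives $V(s)\ge1/n+\kappa s/150$ on $[0,r]$. If $s_T\le r$, it follows that
$$s_T\ge\frac{150}{\kappa n}\Big[\Big(1+\frac{\eta\kappa}{150}\Big)^T-1\Big].$$
For $T\ge151\log n/(\eta\kappa)$, the right side is at least $150(n-1)/(\kappa n)>r$. Hence $s_T>r$.

In the original units, the two outputs are at least $C/(100B\alpha)$ apart. The ratio of this distance to $\sigma$ is at least $c\varepsilon\sqrt{n/\log(1/\delta)}$, which tends to infinity. The half-space bounded by their perpendicular bisector therefore has probability tending to $1$ under one dataset and to $0$ under the other. This violates $(\varepsilon,\delta)$-DP. ∎

### Proof of Theorem 4

Write $\phi(g)=\psi(\|g\|)g$.

**Upper bound.** Let $z_0=\sqrt\kappa/2\ge1$ and $Q=z_0(z_0+1)$. For $1\le z\le z_0$, define
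$$r(z)=\sqrt{z_0/z}\;e^{z_0-z},\qquad\psi(r(z))=\frac{z(z+1)}Q .$$
This specifies $\psi$ on $[1,r(1)]$. For $r\ge r(1)$, keep $r\psi(r)$ constant.

The map $\phi$ is continuous and piecewise continuously differentiable. Its Jacobian $P$ is symmetric, with eigenvalues $a=\psi$ and $b=\psi+r\psi'$. They take the following values.

- For $r<1$, we have $a=b=1$.
- For $r=r(z)$, we have $a=z(z+1)/Q$ and $b=z(z-1)/Q$.
- For $r>r(1)$, we have $0<a\le2/Q$ and $b=0$.

In every case, $0\le b\le a\le1$ and $(a-b)^2/(a+b)\le2/Q$.

Let $h$ be a unit vector. From $(a\mathbb I-P)(P-b\mathbb I)\succeq0$ we get $\langle h,Ph\rangle\ge(\|Ph\|^2+ab)/(a+b)$. Maximizing over $\|Ph\|$ then gives
$$\|Ph\|-\langle h,Ph\rangle\le\frac{(a-b)^2}{4(a+b)}\le\frac1{2Q}.$$
Consequently, for any $h$ and $x$ with $\|x-\frac\kappa2h\|\le\frac\kappa2\|h\|$,
$$\langle Px,h\rangle\ge\frac\kappa2\big(\langle h,Ph\rangle-\|h\|\,\|Ph\|\big)\ge-\frac{z_0}{z_0+1}\|h\|^2 .$$

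By Lemma 1, this applies to $h=w'-w$ and $x=\nabla f(w')-\nabla f(w)$. Integrate $P$ along the segment between the two gradients. It follows that the map
$$w\mapsto w+\frac1n\sum_i\phi(\nabla f_i(w))$$
is $\mu$-strongly monotone with $\mu=1/(z_0+1)$. It is also $(1+\kappa)$-Lipschitz. With $\eta=\mu/(1+\kappa)^2$, each step contracts distances by a factor of at most $1-\eta\mu/2$. Hence
$$\bar\Delta\le\frac{4\sup\|\phi\|}{\mu n}=\frac{8e^{z_0-1}}{\sqrt{z_0}\,n}\le\frac{3e^{\sqrt\kappa/2}}n .$$

**Lower bound.** Put $\beta=\kappa^{-1/4}$ and assume that $\Delta<\tau:=\beta^6=\kappa^{-3/2}$. Let $g,x\in\mathbb R^2$ with $x\neq0$. Let $\mathbf g$ consist of $n/2$ copies of $g$ and $n/2$ copies of its mirror image in the first axis. Form $\mathbf g'$ from $g+x$ in the same way. The second coordinates cancel in the averages, so Lemma 2 gives
$$\langle x,e_1\rangle\,\langle\phi(g)-\phi(g+x),e_1\rangle\le\beta^4\|x\|^2+2\beta^6\|x\|.\tag{8}$$

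Suppose that $r\ge1$ and $\psi(r)\ge s^2$ for some $s\in[\beta,1]$. Take
$$\xi=\frac{2\beta^3}s\le2\beta^2,\qquad g=\frac r{\sqrt2}(1,1),\qquad x=\frac r{\sqrt2}(\xi,2\beta).$$
Then $r':=\|g+x\|\ge(1+\beta)r$ and $\|x\|\le2\beta r$. Dividing (8) by $r^2\xi/2$ yields
$$\psi(r)-(1+\xi)\psi(r')\le\frac{\beta^4(\xi^2+4\beta^2)+8\beta^7}\xi\le2s\beta^3(1+\beta)^2 .$$
Therefore
$$\psi(r')\ge s^2-4s\beta^3\big(1+\beta+\beta^2/2\big)\ge\big(s-2\beta^3(1+2\beta)\big)^2 .$$
The last inequality holds for small $\beta$ because $s\ge\beta$.

Start from $r=s=1$ and repeat this step $\big\lfloor\frac{1-\beta}{2\beta^3(1+2\beta)}\big\rfloor$ times. We reach a radius $r$ with $\psi(r)\ge\beta^2$ and
$$\log r\ge\frac{1-O(\beta)}{2\beta^2}=\frac{\sqrt\kappa}2-O(\kappa^{1/4}).$$
Finally, compare the dataset of zero losses with a neighbor that contains one linear loss of slope $r$. Their limits are $r\psi(r)/n$ apart. Thus $\Delta\ge\beta^2r/n=\frac1ne^{\sqrt\kappa/2-O(\kappa^{1/4})}$. ∎
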